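# The Learning Coefficient of a Transformer, Mode by Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the Bayesian free energy of a transformer from the modes of its data. The network has RMS normalisation, residual width $d$, and any number of layers, heads and neurons. Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of the logits of a typical realisable distribution. At sample size $n$ and inverse temperature $\beta$, the free energy exceeds the loss term by
$$\frac d2\log(n\beta)+\frac12\sum_{\alpha=1}^d c_\alpha\log(1+n\beta\sigma_\alpha^2)+O_P(1),$$
uniformly in the spectrum. The integers $c_\alpha$ depend only on the architecture, and we give them in closed form for wide networks. This determines the learning coefficient for almost every realisable distribution with a given number of modes. We also prove that the local learning coefficient estimator converges to the coefficient of the effective distribution formed by the modes above $(n\beta)^{-1/2}$, even at parameters that do not minimise the loss.

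## 1 Introduction

What a sequence model learns is dictated by patterns in its data. Singular learning theory supplies a number that should register those patterns, the learning coefficient (Watanabe, 2009). Its local version, the LLC, is routinely estimated for transformers (Lau et al., 2024; Hoogland et al., 2024), without a formula against which to read the estimates.

Chen and Murfet (2025) proposed that the relevant patterns are *modes*, obtained by singular value decomposition, and that the inverse temperature decides how many of them an estimate sees. Their theorem bounds the change in the estimate when modes are discarded. It assumes that the model is insensitive to those modes, and that localisation is strong enough to make the sampled potential convex. It leaves open where the cutoff lies, how much a mode contributes, and whether the estimate is the learning coefficient of any distribution.

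We answer these questions for typical data. One change to the proposal is needed: the decomposition must be applied to the log-probabilities (Example 7.6). Our results are the following.

- **A free energy formula in terms of modes.** The formula in the abstract holds with a bounded error, however the singular values compare with each other and with the temperature (Theorem 7.2).
- **Exact learning coefficients at every depth.** For almost every realisable distribution with $r$ modes, the global learning coefficient is $\lambda_r=\frac12(d+c_1+\dots+c_r)$, with multiplicity one (Corollary 7.4). For a wide transformer with $V$ tokens and context length $k$,
$$\lambda_r=\tfrac12\big(d+r(V^k+V-r-2)\big).$$
- **The resolution of LLC estimation.** If $r$ modes are large compared with $(n\beta)^{-1/2}$ and the rest of the distribution is small, the estimator converges to $\lambda_r$ (Theorem 7.3).
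- **A bound for every distribution.** Without any typicality assumption, the formula remains a lower bound with $V-2$ in place of $c_\alpha$ (Theorem 7.5).

The main difficulty is that a deep transformer has many singularities, any of which might dominate the posterior. We control all of them at once by showing that a residual stream rarely comes close to losing rank.

Sections 2 and 3 fix the setting. Section 4 defines the $c_\alpha$ and constructs coordinates adapted to the modes, and Section 5 evaluates the $c_\alpha$ for wide networks. Section 6 proves the rank estimate and Section 7 the main theorems.

## 2 Background

### 2.1 Learning Coefficient

Let $K\ge0$ be a nonzero analytic function on Euclidean space with a zero in a closed ball $B$. Resolution of singularities gives a rational $\lambda>0$ and an integer $\mathfrak m\ge1$ with
$$\int_Be^{-tK(w)}\,dw\asymp t^{-\lambda}(\log t)^{\mathfrak m-1}\qquad(t\to\infty)\tag{1}$$
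(Watanabe, 2009). When $K$ is the KL divergence from the truth to the model, these are the *learning coefficient* and its *multiplicity*. A small ball about a true parameter gives the LLC there.

We also use a consequence of (1): if $f$ is analytic and nonzero, then on any compact set $|f|^{-\eta}$ is integrable for small $\eta>0$.

### 2.2 LLC Estimation

Let $L_n(w)$ be the average negative log likelihood of $n$ independent samples. Throughout, $t=n\beta$. Given a prior $\varphi$, the tempered posterior is proportional to $e^{-tL_n}\varphi$, and we write $\mathbb E_\beta$ for its expectation. The free energy and the estimator of Lau et al. (2024) are
$$F_n(\beta)=-\log\int e^{-tL_n(w)}\varphi(w)\,dw,\qquad \hat\lambda_n(w^*)=t\big(\mathbb E_\beta[L_n]-L_n(w^*)\big).\tag{2}$$
For the estimator, $\varphi$ includes a localising factor $e^{-\gamma\|w-w^*\|^2/2}$.

### 2.3 Conventions

Norms are Euclidean or Frobenius. The singular values of a matrix are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and each is a 1-Lipschitz function of $A$. We put $\operatorname{vol}A=\sqrt{\det A^\top A}$, which is the Euclidean norm of the vector of maximal minors when $A$ is tall.

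Positive constants $c,C$, and those implicit in $\asymp$, may depend on the architecture, the prior, the context distribution and fixed compact sets. They never depend on the spectrum, $n$ or $\beta$.

## 3 Sequence Models

### 3.1 Data Distribution

Let $\Sigma$ be a set of $V$ tokens, and put $m=V-1$ and $N=V^k$. Contexts $x\in\Sigma^k$ have fixed probabilities $q(x)>0$. Identify the sum-zero subspace of $\mathbb R^\Sigma$ isometrically with $\mathbb R^m$.

**Definition 3.1.** The *logit matrix* $\ell_q\in\mathbb R^{N\times m}$ of a positive conditional distribution has as row $x$ the projection of $\log q(\cdot|x)$ to $\mathbb R^m$. The *modes* of $q$ are the nonzero terms in the singular value decomposition of $\operatorname{diag}(q(x)^{1/2})\,\ell_q$.

The weights are those of Chen and Murfet. They change singular values by bounded factors, which affects none of our statements, so we omit them from now on.

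### 3.2 Transformers

Assume $2\le d\le V-2$. Let $\operatorname{rms}(h)=h/\sqrt{\varepsilon_0+\|h\|^2/d}$, with $\varepsilon_0>0$ fixed. The residual stream at position $i$ starts as $h_i=E_{x_i}+P_i\in\mathbb R^d$, the sum of a token embedding and a positional embedding. Sublayer $j=1,\dots,J$ updates all positions by
$$h_i\ \longleftarrow\ h_i+O_j\,\phi_{j,i}\big(A_jG_j\operatorname{rms}(h_1),\dots,A_jG_j\operatorname{rms}(h_i)\big).\tag{3}$$
The input matrix $A_j$, output matrix $O_j$ and diagonal gain matrix $G_j$ are parameters. The $\phi_{j,i}$ are fixed analytic maps, and we require only that $v\mapsto\phi_{j,k}(v,\dots,v)$ is not identically zero. This covers multi-head softmax attention, with or without rotary encoding, and GELU or SwiGLU MLPs.

We call these parameters the *body* and denote them by $\theta$. Let $H(\theta)\in\mathbb R^{N\times d}$ have as row $x$ the final value of $\operatorname{rms}(h_k)$. With final gains $g\in\mathbb R^d$ and unembedding $U\in\mathbb R^{m\times d}$, the model $p(y|x,w)$ has logit matrix
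$$\ell(w)=H(\theta)\operatorname{diag}(g)\,U^\top=\sum_{\alpha=1}^d g_\alpha H_\alpha U_\alpha^\top,\qquad w=(\theta,U,g).\tag{4}$$
A $V$-row unembedding also has a mean row. It has no effect on the model and may be counted in $\theta$.

We write $\omega=(\theta,U)$, and $|g|_{(1)}\ge\dots\ge|g|_{(d)}$ for the sorted absolute gains.

## 4 Function Space

### 4.1 Rotations of the Residual Stream

The following symmetry is known from work on pruning (Ashkboos et al., 2024).

**Lemma 4.1.** *On the set where all $G_j$ are invertible, there is an analytic right action of $O(d)$ with $H(\theta Q)=H(\theta)Q$.*

*Proof.* Multiply the embeddings and the $O_j$ on the left by $Q^\top$, and replace $A_j$ by $A_jG_jQG_j^{-1}$. Since $\operatorname{rms}$ commutes with $Q^\top$, the arguments of each $\phi_{j,i}$ are unchanged and each $h_i$ becomes $Q^\top h_i$. ∎

A *spectrum* is a vector $s$ with $s_1\ge\dots\ge s_d\ge0$. We write $S=\operatorname{diag}(s)$ and $\ell_s(\omega)=\ell(\omega,s)$.

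**Remark 4.2.** Fix a spectrum $s$ with exactly $r$ nonzero entries. Every realisable logit matrix $\ell$ of rank $r$ is a value of $\ell_s$. To see this, absorb each $G_j$ into $A_j$ and write $\ell=H(\theta)B$ with $B$ of rank $r$. The singular value decomposition gives $B=QSU^\top$ with $Q$ orthogonal, after rescaling the columns of $U$. Then $\ell=\ell_s(\theta Q,U)$.

By *almost every realisable distribution with $r$ modes* we mean $\ell_s(\omega)$ for Lebesgue almost every $\omega$.

### 4.2 Mode Costs

Setting all $O_j=0$ shows that $H(\theta)$ has rank $d$ generically. At such a point let $\mathcal V\subset\mathbb R^N$ be its column space. For $I\subset\{1,\dots,d\}$, consider the linear map
$$\dot\theta\longmapsto(\dot H_\alpha\bmod\mathcal V)_{\alpha\in I},$$
where $\dot H$ is the derivative of $H$ in the direction $\dot\theta$. Its rank is maximal outside a proper analytic subset. By Lemma 4.1 for permutation matrices, the maximum depends only on $|I|$. Call it $\rho_{|I|}$.

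**Definition 4.3.** The *cost* of the $\alpha$th mode and the $r$th *level* are
$$c_\alpha=m+d-2\alpha+\rho_\alpha-\rho_{\alpha-1},\qquad \lambda_r=\tfrac12(d+c_1+\dots+c_r).\tag{5}$$
A point $\omega$ is *regular* if all $G_j$ are invertible, $H(\theta)$ and $U$ have rank $d$, and all the maps above have maximal rank.

Regular points form an open set of full measure, so the costs can be computed from Jacobian ranks at a single random parameter. Rank is a monotone submodular function of $I$, which gives $c_1>\dots>c_d\ge1$. On any compact set of regular points, (4) gives
$$\sigma_\alpha(\ell(\omega,g))\asymp|g|_{(\alpha)}\qquad(1\le\alpha\le d).\tag{6}$$

### 4.3 Mode Coordinates

To a spectrum we attach the ratios $\kappa_\alpha=s_{\alpha+1}/s_\alpha\in[0,1]$, with $0/0=0$. For $\alpha\le\alpha'$ we read $s_{\alpha'}/s_\alpha$ as $\kappa_\alpha\cdots\kappa_{\alpha'-1}$.

**Lemma 4.4.** *Let $\omega_\circ$ be regular. There are a cube $Z$ centred at $0$, with coordinates $z=(z^1,\dots,z^{d+1})$ where $z^\alpha\in\mathbb R^{c_\alpha+1}$ for $\alpha\le d$, and maps $\psi_\kappa$ from $Z$ onto neighbourhoods of $\omega_\circ$, with the following properties. The maps are jointly analytic in $(\kappa,z)$, uniformly bi-Lipschitz, and send $0$ to $\omega_\circ$. For every spectrum,*
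$$\ell_s(\psi_\kappa(z))=\sum_{\alpha=1}^d s_\alpha\Gamma_\alpha(z^1,\dots,z^\alpha),\tag{7}$$
*where the $\Gamma_\alpha$ are analytic and independent of $s$. Moreover*
$$\|\ell_s(\psi_\kappa(z))-\ell_s(\psi_\kappa(\tilde z))\|\asymp\max_{\alpha\le d}s_\alpha\|z^\alpha-\tilde z^\alpha\|.\tag{8}$$

*Proof.* Choose bases of $\mathbb R^N$ and $\mathbb R^m$ in which $H(\theta_\circ)=\binom I0$ and $U_\circ^\top=(I\ \ 0)$. This changes norms by bounded factors.

*Coordinates on the body.* Near $\theta_\circ$ factor $H=XR$, where $R$ is upper triangular and $X\in\mathbb R^{N\times d}$ has ones on the diagonal and zeros above it. The columns $X_1,\dots,X_r$ are coordinates for the flag of subspaces $\mathcal V_\alpha=\langle H_1,\dots,H_\alpha\rangle$, $\alpha\le r$. So their joint derivative has the same rank as
$$\dot\theta\mapsto(\dot H_\alpha\bmod\mathcal V_\alpha)_{\alpha\le r}.$$
By Lemma 4.1, $\dot H$ can be $H$ times any antisymmetric matrix. The image of this map therefore contains $\bigoplus_{\alpha\le r}\mathcal V/\mathcal V_\alpha$, and its rank is $\sum_{\alpha\le r}(d-\alpha)+\rho_r$ at all nearby $\theta$.

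By the constant rank theorem there are coordinates $y=(y^1,\dots,y^{d+1})$ for $\theta$ such that, for $\alpha\le d$:

- $y^\alpha$ consists of $d-\alpha+\rho_\alpha-\rho_{\alpha-1}$ entries of $X_\alpha$;
- $X_\alpha$ depends only on $y^1,\dots,y^\alpha$.

*The maps $\psi_\kappa$.* Let $T$ be a $d\times m$ matrix near $(I\ \ 0)$ that vanishes below the diagonal, with rows $T_\alpha$. Let $\Lambda$ be a unit lower triangular $d\times d$ matrix near $I$. After centring, put $z^\alpha=(y^\alpha,T_\alpha)$ and $z^{d+1}=(y^{d+1},\Lambda)$. The row $T_\alpha$ has $m-\alpha+1$ free entries, so $z^\alpha$ has $c_\alpha+1$.

For a lower triangular $\Lambda$ and an upper triangular $M$, define $\Lambda^\kappa$ and $M_\kappa$ by multiplying the entry with indices $\alpha\le\alpha'$ by $s_{\alpha'}/s_\alpha$. These operations are polynomial in $\kappa$, and
$$S\Lambda=\Lambda^\kappa S,\qquad MS=SM_\kappa.$$
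Take the QR factorisation $\Lambda^\kappa=QR'$ and define $\psi_\kappa(z)=(\theta,U)$ by
$$\theta=\theta(y)Q^{-1},\qquad U^\top=\Lambda\,\big((R(y)R')^{-1}\big)_\kappa\,T.$$
Then
$$H(\theta)SU^\top=XRQ^{-1}\Lambda^\kappa(RR')^{-1}ST=XST.$$
This is (7), with $\Gamma_\alpha=X_\alpha T_\alpha$.

Each $\psi_\kappa$ has an analytic local inverse. The LU factorisation of $U^\top$ recovers $\Lambda$, which determines $Q$ and $R'$, then $y$, and then $T$. Since $\kappa$ ranges over a compact set, the maps are uniformly bi-Lipschitz on one small cube.

*The metric.* We have
$$XST-\tilde XS\tilde T=(X-\tilde X)S\cdot T+\tilde X\cdot S(T-\tilde T).$$
If the outer factors $T$ and $\tilde X$ are replaced by their values at $0$, the first term is strictly lower triangular and the second is upper triangular. On a small cube, the error made by this replacement is a small multiple of
$$\|(X-\tilde X)S\|+\|S(T-\tilde T)\|.$$
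The left side of (8) is therefore comparable to this sum. Finally,
$$\|y^\alpha-\tilde y^\alpha\|\le\|X_\alpha-\tilde X_\alpha\|\le C\max_{\alpha'\le\alpha}\|y^{\alpha'}-\tilde y^{\alpha'}\|.$$
As $s$ is decreasing, (8) follows. ∎

Some open ball about $\omega_\circ$ lies in $\psi_\kappa(\frac12Z)$ for every $\kappa$. We call it a *chart ball*.

## 5 Examples

Call the transformer *wide* if $k=1$, or if its first sublayer is softmax attention and its last is an MLP with at least $N$ neurons. The MLP may be gated, and its activation $f$ must be analytic and not a polynomial. The other sublayers are arbitrary.

**Lemma 5.1.** *A wide transformer has $c_\alpha=N+m-2\alpha$. If $s$ has exactly $r$ nonzero entries, every $N\times m$ matrix of rank $r$ is attained at a point where $\ell_s$ is a submersion onto the manifold of such matrices.*

*Proof.* The map $\operatorname{rms}$ is a diffeomorphism onto an open ball. We show that every matrix with rows in this ball is attained by $H$ at a point where $H$ is a submersion. This gives $\rho_r=r(N-d)$, and both claims follow. For $k=1$, set all $O_j=0$ and vary $E$.

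Otherwise let $v_x$ be the value of $\operatorname{rms}(h_k)$ entering the last sublayer. We claim that generically the $v_x$ are nonzero and distinct up to sign. By analyticity we may check each condition at a different parameter.

- Taking all $O_j=0$ and $P_k$ large gives $v_x+v_{x'}\ne0$, including when $x=x'$.
- If $x_k\ne x'_k$, taking all $O_j=0$ gives $v_x\ne v_{x'}$.
- Suppose $x_k=x'_k$ and $x_i\ne x'_i$. Embed the tokens as distinct multiples of the first basis vector. Set $P_i=0$, and make the other positional embeddings large multiples of the second basis vector. Let one head attend uniformly and write the mean first coordinate, with all other outputs zero. This mean tends to $k^{-1}\operatorname{rms}(E_{x_i})_1$, so $v_x\ne v_{x'}$.

Choose $a$ so that the numbers $|a\cdot v_x|$ are distinct and nonzero. Infinitely many Taylor coefficients of $f$ at $0$ are nonzero, so the functions $u\mapsto f(u\,a\cdot v_x)$ are linearly independent. Hence some $N$ neurons have an invertible matrix of activations. A gating factor $a\cdot v_x$ only rescales its rows. The final residual vectors are then a surjective affine function of $O_J$. ∎

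## 6 Stability of Rank

We now show that attention and MLP sublayers cannot cheaply cancel a direction of the residual stream. We begin with a single sublayer.

**Lemma 6.1.** *Let $Y\in\mathbb R^{(d+1)\times d}$ have rank $d$, and let $\Phi$ have $d+1$ rows. For $O$ with independent standard normal entries, put $I(p)=\mathbb E\operatorname{vol}(Y+\Phi O^\top)^{-p}$.*

*(a) For $0<p<1$ we have $I(p)\le C_p\operatorname{vol}(Y)^{-p}$, with $C_p$ independent of $Y$ and $\Phi$.*

*(b) Suppose $(Y\ \ \Phi)$ has rank $d+1$. Let $a=\operatorname{rank}\Phi$ and $\mu=\min\{\sigma_a(\Phi),\sigma_{d+1}(Y\ \ \Phi)\}$. Then $I(3/2)\le C\mu^{-3d/2}$.*

*Proof.* (a) If $\zeta$ is standard normal, the density of $1+b\zeta$ is at most $1$ on $[-\frac12,\frac12]$ for every $b\neq0$. Hence $\mathbb E|u+b\zeta|^{-p}\le C_p|u|^{-p}$ for all $u,b$.

Take the largest maximal minor of $Y$. The corresponding minor of $Y+\Phi O^\top$ is affine in each row of $O$. Integrate these $d$ rows in turn, using the scalar inequality to replace each by zero.

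(b) Let $\mathcal A$ be the column space of $\Phi$. The projection of $Y$ to $\mathcal A^\perp$ is surjective, so its kernel has dimension $a-1$. Rotating $\mathbb R^d$ preserves both the volume and the law of $O$. We may therefore assume that the last $a-1$ columns of $Y$ lie in $\mathcal A$. Relative to $\mathcal A^\perp\oplus\mathcal A$,
$$Y+\Phi O^\top=\begin{pmatrix}B&0\\ *&\Xi\end{pmatrix}.$$
Here $B$ is a deterministic square matrix of size $d+1-a$ whose singular values are at least $\mu$. The block $\Xi$ is $a\times(a-1)$, with independent Gaussian columns of covariance at least $\mu^2I$.

Keeping only the minors that use all rows of $B$ shows that the volume is at least $|\det B|\operatorname{vol}\Xi$. Now $\operatorname{vol}\Xi$ is the product of the distances from each column to the span of the earlier ones. Given the earlier columns, each distance is the norm of a Gaussian vector in dimension at least two. Its moment of order $-3/2$ is thus at most $C\mu^{-3/2}$. Multiplying these bounds gives the claim. ∎

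**Theorem 6.2.** *For every compact set of bodies there is $p>1$ such that $\operatorname{vol}H(\theta)^{-p}$ is integrable over that set.*

*Proof.* We may take the set to be a cube. Fix $d+1$ tokens $\tau$ and consider the constant contexts $\tau\cdots\tau$. Let $Y_j\in\mathbb R^{(d+1)\times d}$ list their residual vectors at position $k$ after $j$ sublayers. Deleting rows decreases volume, and normalisation rescales rows by factors bounded below. So $\operatorname{vol}H\ge c\operatorname{vol}Y_J$.

We show by induction that $\operatorname{vol}(Y_j)^{-p_j}$ is integrable for some $p_j>1$. The matrix $Y_0$ has a bounded density with bounded support, so $p_0=3/2$ works by the computation for $\Xi$ above.

By (3), $Y_j=Y_{j-1}+\Phi_jO_j^\top$, where neither $Y_{j-1}$ nor $\Phi_j$ depends on $O_j$. We first check that $(Y_{j-1}\ \ \Phi_j)$ has generic rank $d+1$. Set the positional embeddings and earlier output matrices to zero. Row $\tau$ of this matrix is then $(E_\tau,f(E_\tau))$, where $f$ is a bounded analytic function, nonzero for suitable $A_j,G_j$. Choose a basis $E_1,\dots,E_d$ with $f(E_1)\ne0$, and put $E_{d+1}=bE_1$. For large $b$, the only linear relation among the $E_\tau$ fails for the $f(E_\tau)$. The rank at this parameter is $d+1$.

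So Lemma 6.1 applies for almost every value of the parameters preceding $O_j$, with $a$ the generic rank of $\Phi_j$. On the cube, $\mu$ is at least a constant times the absolute value of a product of two minors that are not identically zero. By Section 2.1, a small negative power of $\mu$ is integrable.

For small $\eta>0$ set
$$p_j=(1-\eta)\left(1-\tfrac\eta4\right)+\tfrac32\eta>1.$$
By Hölder's inequality, Lemma 6.1 and the boundedness of $Y_{j-1}$,
$$I(p_j)\le I\left(1-\tfrac\eta4\right)^{1-\eta}I\left(\tfrac32\right)^\eta\le C\operatorname{vol}(Y_{j-1})^{-1}\mu^{-3d\eta/2}.$$
Lebesgue measure on a cube is at most a constant times Gaussian measure, so this bounds the integral over $O_j$. Since $p_{j-1}>1$, a second use of Hölder's inequality shows that the right side is integrable when $\eta$ is small enough. ∎

Fix a cube $W$ of parameters, and put $\Delta(\omega)=\operatorname{vol}H(\theta)\operatorname{vol}U$. Since $m\ge d+1$, the function $\operatorname{vol}(U)^{-3/2}$ is locally integrable. We may therefore fix $p\in(1,3/2]$ such that
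$$\mathcal J(\mathcal E)=\int_{\mathcal E}\Delta^{-p}\,d\omega$$
is a finite measure on the $\omega$-projection of $W$. Write $W_{\mathcal E}=\{w\in W:\omega\in\mathcal E\}$.

**Lemma 6.3.** *For all $b_1,\dots,b_d>0$,*
$$\operatorname{Leb}\{w\in W_{\mathcal E}:\sigma_\alpha(\ell(w))\le b_\alpha\text{ for all }\alpha\le d\}\le C\,\mathcal J(\mathcal E)\,b_1\cdots b_d.$$
*Likewise, the pairs $(\theta,g)$ in a fixed cube with $\sigma_\alpha(H\operatorname{diag}g)\le b_\alpha$ for all $\alpha$ have measure at most $Cb_1\cdots b_d$.*

*Proof.* We have $\prod_{\alpha\le d}\sigma_\alpha(\ell)=\Delta\prod_\alpha|g_\alpha|$. On $W$ we also have $\sigma_\alpha(\ell)\ge c\Delta|g|_{(\alpha)}$. Fix $\omega$ and one of the $d!$ orderings of the gains. The numbers $u_\alpha=|g|_{(\alpha)}/b_\alpha$ then satisfy $u_\alpha\le C/\Delta$ and $\Delta\prod u_\alpha\le1$. With $\eta=(p-1)/(d-1)$, the measure of such $u$ is at most
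$$\int_{[0,C/\Delta]^d}\Big(\Delta\prod_\alpha u_\alpha\Big)^{-(1-\eta)}du=C'\Delta^{-p}.$$
Integrate over $\omega$. For the second claim, use $\operatorname{vol}H$ in place of $\Delta$. ∎

## 7 Modes and LLC Estimation

Fix a compact set $\mathcal S$ of spectra. Fix a probability measure $\nu$ with bounded density whose support $\mathcal K$ is a compact set of regular points. Any absolutely continuous law can be approximated in total variation by such a $\nu$.

Given $s\in\mathcal S$, draw $\omega_0\sim\nu$ and put
$$w_0=(\omega_0,s),\qquad \ell_0=\ell(w_0),\qquad q_0(x,y)=q(x)p(y|x,w_0).$$
This is what we mean by a *typical* distribution with spectrum $s$. By (6), its singular values $\sigma_\alpha=\sigma_\alpha(\ell_0)$ are comparable to $s_\alpha$. The data are drawn from a joint distribution $q$ close to $q_0$, which need not be realisable.

The prior is $\varphi(w)=\varphi_0(w)e^{-\gamma\|w-w^*\|^2/2}$. Here $\gamma\ge0$ is fixed, and $\varphi_0\ge0$ is continuous, positive on $\mathcal K\times\mathcal S$, and supported in a cube $W$. The centre $w^*\in W$ is arbitrary. The support may be large and may contain any of the model's singularities.

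### 7.1 Free Energy

For $\epsilon>0$, write $\bar s_\alpha=\max(s_\alpha,\epsilon)$ and
$$\Pi_s(\epsilon)=\prod_{\alpha=1}^d\bar s_\alpha\Big(\frac{\epsilon}{\bar s_\alpha}\Big)^{c_\alpha+1}=\epsilon^d\prod_{\alpha=1}^d\Big(\frac{\epsilon}{\bar s_\alpha}\Big)^{c_\alpha}.$$
This is increasing in $\epsilon$, and
$$\Pi_s(b\epsilon)\le b^{2\lambda_d}\,\Pi_s(\epsilon)\qquad(b\ge1).\tag{9}$$

**Lemma 7.1.** *(a) For each $\eta>0$ there is $c>0$ such that, for all $w_0\in\mathcal K\times\mathcal S$ and $\epsilon\le1$,*
$$\operatorname{Leb}\{w:\|w-w_0\|\le\eta,\ \|\ell(w)-\ell_0\|\le\epsilon\}\ge c\,\Pi_s(\epsilon).$$
*(b) For all $s\in\mathcal S$, $\epsilon>0$ and measurable $\mathcal E$,*
$$\mathbb E_{\omega_0}\operatorname{Leb}\{w\in W_{\mathcal E}:\|\ell(w)-\ell_0\|\le\epsilon\}\le C\,\mathcal J(\mathcal E)\,\Pi_s(\epsilon).$$

*Proof.* Cover $\mathcal K$ by finitely many chart balls.

(a) Fix a small $\eta'>0$, and apply (8) to the spectrum $\bar s$. The points $\omega'=(\theta,U')$ within $\eta'$ of $\omega_0$ that satisfy $\|\ell_{\bar s}(\omega')-\ell_{\bar s}(\omega_0)\|\le\epsilon$ have measure at least $c\prod(\epsilon/\bar s_\alpha)^{c_\alpha+1}$.

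For each such point, take any $g$ with $g_\alpha\in[\bar s_\alpha,(1+\eta')\bar s_\alpha]$, and put $U_\alpha=(\bar s_\alpha/g_\alpha)U'_\alpha$. Then $\ell(\theta,U,g)=\ell_{\bar s}(\omega')$ lies within $C\epsilon$ of $\ell_0$. These parameters have measure at least $c\Pi_s(\epsilon)$, and they lie within $\eta$ of $w_0$ when $\eta'$ and $\epsilon$ are small. Replace $\epsilon$ by a small constant multiple and use (9).

(b) By Fubini's theorem the expectation equals
$$\int_{W_{\mathcal E}}\nu\{\omega_0:\|\ell(w)-\ell_s(\omega_0)\|\le\epsilon\}\,dw.$$
By (8), the integrand is at most $C\prod(\epsilon/\bar s_\alpha)^{c_\alpha+1}$. It vanishes unless $\sigma_\alpha(\ell(w))\le C\bar s_\alpha$ for all $\alpha$. Apply Lemma 6.3. ∎

**Theorem 7.2.** *For every $\eta>0$ there is $C$ with the following property. Let $s\in\mathcal S$, $\beta\le1$ and $t=n\beta\ge1$, and suppose $t\|q-q_0\|^2\le1$. With probability at least $1-\eta$ over $\omega_0$ and the sample:*

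*(a) The free energy satisfies*
$$\Big|F_n(\beta)-tL_n(w_0)-\frac d2\log t-\frac12\sum_{\alpha=1}^dc_\alpha\log(1+t\sigma_\alpha^2)\Big|\le C.$$
*(b) The posterior gives mass at least $1-\eta$ to parameters with*
$$C^{-1}\le\frac{|g|_{(\alpha)}+t^{-1/2}}{\sigma_\alpha+t^{-1/2}}\le C\qquad(1\le\alpha\le d).$$

*Proof.* Let $\hat q$ be the empirical joint distribution, and let $K(w)$ be the KL divergence from $q_0$ to the model. Put
$$D(w)=t\big(L_n(w)-L_n(w_0)\big),\quad \delta(w)=\sqrt t\,\|\ell(w)-\ell_0\|,\quad \xi=\sqrt t\,\|\hat q-q_0\|,\quad \Pi=\Pi_s(t^{-1/2}).$$
Given $\omega_0$, we have $\mathbb E\xi^2\le\beta+t\|q-q_0\|^2\le2$.

As a function of the centred logits, $K$ has positive definite Hessian and vanishes at its minimum $\ell_0$. The logits are bounded on $W$, so $tK\asymp\delta^2$. Log-probabilities are Lipschitz in the logits, and therefore
$$|D-tK|\le C\xi\delta,\qquad c\delta^2-C\xi^2\le D\le C\delta^2+C\xi^2.\tag{10}$$
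Lemma 7.1(a) now gives
$$\int e^{-D}\varphi\,dw\ge c\,e^{-C\xi^2}\,\Pi.\tag{11}$$
In the other direction, sum Lemma 7.1(b) over the shells $j\le\delta<j+1$ and use (9). For every $b>0$ this gives
$$\mathbb E_{\omega_0}\int_{W_{\mathcal E}}e^{-b\delta^2}dw\le C_b\,\mathcal J(\mathcal E)\,\Pi.\tag{12}$$
By (10)–(12) and Markov's inequality, $\int e^{-D}\varphi\asymp\Pi$ with probability as close to one as we wish. Since $s_\alpha\asymp\sigma_\alpha$, taking logarithms proves (a).

For (b), choose a compact set of regular points whose complement $\mathcal E$ has small $\mathcal J$-measure, and choose $M$ large. By the same inequalities, with high probability the posterior gives small mass to $W_{\mathcal E}\cup\{\delta>M\}$. Outside that set, (6) holds and $|\sigma_\alpha(\ell(w))-\sigma_\alpha|\le Mt^{-1/2}$. ∎

### 7.2 The Estimator

Now $q_0$ plays the role of the effective distribution, and $q-q_0$ is the discarded part. The quantities $s,\beta,q,w^*$ may all vary with $n$.

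**Theorem 7.3.** *Fix $1\le r\le d$, and let $s\in\mathcal S$ have exactly $r$ nonzero entries. Suppose that, as $n\to\infty$,*
$$\beta\to0,\qquad ts_r^2\to\infty,\qquad t\|q-q_0\|^2\to0,\qquad t\|\ell(w^*)-\ell_0\|^2\to0,$$
*the last two in probability. Then $\hat\lambda_n(w^*)\to\lambda_r$ in probability.*

*Proof.* We keep the notation of the previous proof. The hypotheses give $\xi\to0$ and $D(w^*)\to0$ in probability. Since $\hat\lambda_n(w^*)=\mathbb E_\beta[D]-D(w^*)$, it suffices by (11) to prove
$$\int(D-\lambda_r)e^{-D}\varphi\,dw=o_P(\Pi).\tag{13}$$
When $\xi\le1$, the integrand is bounded in absolute value by $Ce^{-c\delta^2}$.

*Step 1: removing the singularities.* Let $\chi(\omega)\in[0,1]$ be continuous with compact support in the regular set. We can make $\mathcal J\{\chi<1\}$ arbitrarily small. So by (12) it suffices to prove (13) with a factor $\chi$ inserted. Since $\sqrt t\,s_r\to\infty$, (12) also lets us restrict to $\|\ell(w)-\ell_0\|\le\sigma_r/2$.

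We prove the restricted statement for each fixed $\omega_0$, along any sequence with $\xi\to0$. Convergence in probability then follows by passing to almost surely convergent subsequences. It is enough to find, within any subsequence, a further one along which the statement holds. We may thus assume that $s$, $\kappa$ and $w^*$ converge.

*Step 2: separating the gains.* Split the integral according to which $r$ gains are largest in absolute value, and their order. Regularity does not depend on the order of the columns, so we treat the piece
$$|g_1|>\dots>|g_r|>\max_{\alpha>r}|g_\alpha|.$$
By (6), the numbers $a_\alpha=g_\alpha/s_\alpha$ for $\alpha\le r$ satisfy $|a_\alpha|\asymp1$, and $|g_\alpha|\le C\|\ell(w)-\ell_0\|$ for $\alpha>r$.

Let $\omega'$ be obtained from $\omega$ by multiplying $U_\alpha$ by $a_\alpha$ for $\alpha\le r$. It ranges over a compact set of regular points, and
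$$\ell(w)=\ell_s(\omega')+\sum_{\alpha>r}g_\alpha H_\alpha U_\alpha^\top,\qquad \delta\asymp\sqrt t\Big(\|\ell_s(\omega')-\ell_0\|+\max_{\alpha>r}|g_\alpha|\Big).\tag{14}$$
Using a partition of unity, we may assume that $\omega'=\psi_\kappa(z)$ lies in a compact subset of one chart ball.

By (8) and (14), the part of this piece with $\delta\le M$ has measure at most $CM^{2\lambda_r}\Pi$. If the infimum of $\delta$ over the piece tends to infinity, the piece therefore contributes $o(\Pi)$. Otherwise, along a subsequence, it contains points with $\omega'_n\to\omega_\infty$ and $\|\ell_s(\omega'_n)-\ell_0\|=O(t^{-1/2})=o(s_r)$.

*Step 3: finding an exact solution in the chart.* We claim that $\ell_0=\ell_s(\omega''_n)$ for some $\omega''_n\to\omega_\infty$. In this step we keep only the first $r$ columns of $H$ and $U$, so that $S$ is invertible. Write $H^{(n)},U^{(n)}$ for the matrices at $\omega'_n$, and put
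$$H'=\ell_0U^{(n)}\big(U^{(n)\top}U^{(n)}\big)^{-1}S^{-1}=H^{(n)}+o(1).$$
The columns of $H'$ span the column space of $\ell_0$.

The difference $\ell_0-H'SU^{(n)\top}$ is $\ell_0$ times the projection onto the orthogonal complement of the columns of $U^{(n)}$. It has norm $o(s_r)$, and its columns lie in the span of those of $H'$. Hence $\ell_0=H'SU'^\top$ with $U'=U^{(n)}+o(1)$.

The column space of $\ell_0$ depends only on $\omega_0$, and not on $n$. Consequently $H'=H(\theta_\infty)M_n$ with $M_n\to I$. Take the QR factorisation $M_n=QR$, with $Q,R\to I$, and extend $Q$ by the identity to an element of $O(d)$. In the notation of Lemma 4.4,
$$\ell_0=H(\theta_\infty Q)\,S\,(R_\kappa U'^\top),\qquad R_\kappa\to I.$$
This proves the claim. Write $\omega''_n=\psi_\kappa(z_*)$. We may assume that $z_*\in\frac12Z$ converges.

*Step 4: the Gaussian limit.* Substitute
$$z^\alpha=z_*^\alpha+\frac{\zeta^\alpha}{\sqrt t\,s_\alpha}\quad(\alpha\le r),\qquad g_\alpha=\frac{\zeta^\alpha}{\sqrt t}\quad(r<\alpha\le d).$$
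The vector $\zeta$ has $\sum_{\alpha\le r}(c_\alpha+1)+d-r=2\lambda_r$ entries. The remaining variables $v=(a,z^{r+1},\dots,z^{d+1})$ are bounded. The Jacobian of $(\zeta,v)\mapsto w$ is
$$\Pi\,|\det d\psi_\kappa|\prod_{\alpha\le r}|a_\alpha|^{-m}.$$

Fix $(\zeta,v)$. The parameter $w$ converges to a limit independent of $\zeta$. So do the prior, the continuous cutoffs, and the Jacobian divided by $\Pi$. The ordering of the first $r$ gains is a condition on $a$ and $n$ alone, and the other restrictions hold for large $n$.

By (7) and (14), $\sqrt t(\ell(w)-\ell_0)$ converges to a linear function of $\zeta$. Indeed, the first-order Taylor coefficients involve only the convergent ratios $s_\alpha/s_{\alpha'}$ with $\alpha'\le\alpha$, and the remainder is $O(\|\zeta\|^2/(\sqrt t\,s_r))$.

By (8) and (14), $\delta\asymp\|\zeta\|$ on the piece. Thus, wherever the limiting weight is nonzero, (10) shows that $D$ converges to a positive definite quadratic form $\mathcal Q_v(\zeta)$. For any such form,
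$$\int_{\mathbb R^{2\lambda_r}}(\mathcal Q_v-\lambda_r)e^{-\mathcal Q_v}\,d\zeta=0.$$
After division by $\Pi$, the integrand is dominated by $Ce^{-c\|\zeta\|^2}$. Dominated convergence, first in $\zeta$ and then in $v$, proves (13). ∎

### 7.3 Applications

**Corollary 7.4.** *Let $s$ have exactly $r$ nonzero entries, with $0\le r\le d$. For almost every $\omega_0$, the learning coefficient of $q_0$ is $\lambda_r$, with multiplicity one, on every closed ball containing $w_0$ in its interior.*

*For a wide transformer and almost every logit matrix of rank $r$, the learning coefficient on every sufficiently large ball is*
$$\lambda_r=\tfrac12\big(d+r(N+m-r-1)\big).$$

*Proof.* For fixed $s$ we have $\Pi_s(t^{-1/2})\asymp t^{-\lambda_r}$ as $t\to\infty$. By Lemma 7.1(a), $t^{\lambda_r}\int_Be^{-tK}dw$ is bounded below. By (12) and Fatou's lemma, its lower limit is finite for almost every $\omega_0$. Now compare with (1). Countably many choices of $\nu$ and $W$ cover all regular points and all balls.

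The second statement follows from Lemma 5.1, because a submersion pulls sets of positive measure in its image back to sets of positive measure. ∎

The next bound has no exceptional set.

**Theorem 7.5.** *Let $q$ be any conditional distribution with logit matrix in a fixed bounded set, and let $K_q$ be the KL divergence from $q$ to the model. For all $t\ge1$,*
$$-\log\int_We^{-tK_q}\,dw\ \ge\ \frac d2\log t+\frac{V-2}2\sum_{\alpha=1}^d\log\big(1+t\sigma_\alpha(\ell_q)^2\big)-C.$$
*In particular, if $q$ has $r$ modes, its LLC at every true parameter is at least $\frac12(d+r(V-2))$.*

*Proof.* For $\epsilon>0$, put
$$b_\alpha=\max(\sigma_\alpha(\ell_q),\epsilon),\qquad u_\alpha=\max(\sigma_\alpha(H\operatorname{diag}g),\epsilon).$$
Fix $(\theta,g)$. The bounded matrices $U$ with $\|\ell(w)-\ell_q\|\le\epsilon$ have measure at most $C\prod(\epsilon/u_\alpha)^m$. There are none unless $u_\alpha\ge cb_\alpha$ for all $\alpha$.

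By Lemma 6.3, the pairs $(\theta,g)$ with $2^{j_\alpha}cb_\alpha\le u_\alpha<2^{j_\alpha+1}cb_\alpha$ for all $\alpha$ have measure at most $C\prod2^{j_\alpha}b_\alpha$. Since $m\ge2$, summing over $j_1,\dots,j_d\ge0$ gives
$$\operatorname{Leb}\{w\in W:\|\ell(w)-\ell_q\|\le\epsilon\}\le C\epsilon^d\prod_\alpha(\epsilon/b_\alpha)^{m-1}.$$
Finally, $K_q\asymp\|\ell(w)-\ell_q\|^2$ on $W$, so we may sum over shells as in (12). ∎

**Example 7.6.** Let $q(y|x)=(1+a_xb_y)/V$, where the $b_y$ are distinct and sum to zero. Let $a_x$ take exactly the values $\eta,2\eta,\dots,d\eta$, with $\eta>0$ small. The probability matrix has rank two, so there are two nonzero modes in the sense of Chen and Murfet.

However, the vectors $(b_y^j)_y$ for $1\le j\le d$ are independent modulo constants. Expanding $\log(1+a_xb_y)$ and inverting a Vandermonde matrix shows that $\ell_q$ has rank $d$ for small $\eta$. A wide transformer realises $q$, and by Theorem 7.5 its learning coefficient is at least $d(V-1)/2$. For comparison, when $k=1$, two typical modes in the sense of Definition 3.1 give $2V-4+d/2$.

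## 8 Discussion

**Local Minima.** In Theorem 7.3, $w^*$ need only fit the effective distribution. It need not be a critical point of the population loss, and the discarded part of $q$ may have any rank. The estimator nevertheless converges to a learning coefficient, namely that of $q_0$. In this setting, that proves the explanation suggested by Hoogland et al. (2024) and pursued by Chen and Murfet.

**Inverse Temperature.** Apply Theorem 7.3 to the successive truncations of a spectrum with widely separated entries. The estimate is close to $\lambda_r$ in the range $\sigma_r^{-2}\ll n\beta\ll\sigma_{r+1}^{-2}$. It therefore climbs a staircase, with a step of height $c_\alpha/2$ at $n\beta\asymp\sigma_\alpha^{-2}$. The limiting levels do not depend on $\gamma$.

**Structure in the Weights.** Theorem 7.2(b) says that the posterior records the spectrum of the data in the final gains, up to constant factors. The gains of unused directions shrink to $O((n\beta)^{-1/2})$. Hoogland et al. (2024) observed a collapse of normalisation weights during training and suggested that a preference for degeneracy might drive it. Our result establishes such a preference for the posterior of the networks studied here.

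**Scope.** The theorems concern the exact posterior expectation and do not address the mixing of SGLD. Their constants depend on the architecture, and we have not estimated them at practical sizes. Special distributions, such as those generated by a smaller body, can lie in the exceptional set; for these we have only Theorem 7.5. We have not treated mean-subtracting LayerNorm, tied embeddings, ReLU, or data with zero conditional probabilities.

## 9 Related Works

**Exact Learning Coefficients.** The closest exact results concern reduced rank regression (Aoyagi and Watanabe, 2005) and deep linear networks (Aoyagi, 2024; Lehalleur and Rimányi, 2024), in each case for a fixed truth. Nagayasu and Watanabe (2023) give upper bounds for deep ReLU networks. Watanabe and Amari (2003) study truths that approach a singularity as the sample grows.

**Singular Geometry of Transformers.** Chun (2026) studies how normalisation affects the LLC of the following linear layer. Shirodkar (2026) computes rates of Fisher degeneracy in residual streams, normalisation and attention. Ferry et al. (2026) treat linearised low-rank adaptation and show that the global coefficient can be attained away from the generating parameter. Section 6 excludes that possibility in our setting. We know of no published exact learning coefficient for softmax transformers of arbitrary depth.

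**Rank in Language Models.** The rank of the logit matrix underlies the softmax bottleneck of Yang et al. (2018) and the low-rank models of Golowich et al. (2025). Dong et al. (2021) identified skip connections as a defence against rank collapse. Theorem 6.2 is a statement of this kind about volumes in parameter space.

**Methods.** Averaging over the truth to obtain an almost-everywhere lower bound, as in Lemma 7.1(b), goes back to Rissanen (1984). The differences $\rho_\alpha-\rho_{\alpha-1}$ are the Cartan characters of a space of linear maps (Bryant et al., 1991).

## 10 Conclusion

For typical data, the free energy of a transformer with RMS normalisation is a sum over the modes of the logits. Each residual direction contributes $1/2$ to the learning coefficient, and the $\alpha$th mode contributes a further $c_\alpha/2$ once $n\beta\sigma_\alpha^2$ is large. It remains open to evaluate the ranks $\rho_r$ in closed form for narrow networks with long contexts, and to find constants good enough to treat spectra without gaps.
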